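# HOW MANY DIMENSIONS DO LEXICOGRAPHIC LINEAR BANDITS PAY FOR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In stochastic linear bandits with $m$ lexicographically ordered objectives, the $i$-th objective is known to admit regret $\widetilde O(\Lambda_i d\sqrt T)$. Here $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$, and $\lambda$ is a known trade-off parameter. We determine how far the factor $d$ can be lowered when the parameter of objective $i$ lies in a known subspace of dimension $d_i$. The results hold up to logarithmic factors, for large $T$, arm sets fixed in advance, and noise that is independent across rounds but may be correlated across objectives. For fixed $\lambda<1$, the optimal factor is the largest Euclidean norm of the vector of new dimensions that the subspaces contribute when added in some order. For $\lambda\ge1$, it is $\sum_i d_i/\Lambda_i$, however the subspaces overlap. For $m$ orthogonal subspaces of dimension $k$, it is $k\sqrt{1+m(1-\lambda)_+}$, uniformly in $\lambda$. In particular, objectives that never conflict can cost $\sqrt m$ times more together than alone. The lower bounds use a random code that hides the optimal value from adaptive learners, and one algorithm matches all of them.

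## 1 INTRODUCTION

Many sequential decisions are judged by several criteria of unequal importance, and each criterion often depends on only part of the decision. In radiation treatment, for example, the dose received by an organ depends mainly on the beams that cross it. The planner knows which beams these are, even when their effects are unknown. This paper asks how much such knowledge can reduce regret.

Our starting point is *Multiobjective Stochastic Linear Bandits under Lexicographic Ordering*, which we call the MOSLB paper (see also Xue et al., 2025a). In round $t\in[T]=\{1,\dots,T\}$, the agent picks $x_t$ from a nonempty compact set $\mathcal D_t\subset\mathbb R^d$ and observes
$$y_t^i=\langle\theta^i,x_t\rangle+\eta_t^i,\qquad i\in[m].$$
Arms and parameters have Euclidean norm at most one, and the sets $\mathcal D_t$ are fixed before play. Each $\eta^i_t$ is centered and $1$-sub-Gaussian, and the $m$ noises of a round may be dependent. We also require that the law of the noise vector, given the past and $x_t$, depend only on $t$ and $x_t$. This is stronger than the martingale condition of the MOSLB paper.

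Let $x_t^*$ be an arm of $\mathcal D_t$ whose vector of expected rewards is lexicographically largest. The gaps and regrets are
$$\Delta_t^i(x)=\langle\theta^i,x_t^*-x\rangle,\qquad R^i(T)=\sum_{t=1}^T\Delta^i_t(x_t).$$
The agent knows a number $\lambda\ge0$ such that
$$-\Delta_t^i(x)\le\lambda\max_{j<i}\Delta_t^j(x)\qquad\text{for all } i\ge2,\ t\in[T],\ x\in\mathcal D_t. \tag{1}$$

Under (1), the algorithm MTE²LO of the MOSLB paper achieves $R^i(T)=\widetilde O(\Lambda_id\sqrt T)$, where $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$. Its arm filter relies on each arm having the same confidence width in every objective, so every objective is charged for all $d$ features. The lower bound cited for its optimality concerns one objective that really uses all of them.

We give the agent nonzero subspaces $U_1,\dots,U_m\subseteq\mathbb R^d$, with $d_i=\dim U_i$, and promise that
$$\theta^i\in U_i,\qquad i\in[m]. \tag{2}$$
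The original model is the case $U_i=\mathbb R^d$. A problem satisfying all the conditions above is called a *$\lambda$-instance*. Since $\Delta^1_t\ge0$, it is also a $\lambda'$-instance for every $\lambda'\ge\lambda$. The best factor that can replace $d$ in the bound of MTE²LO is
$$D_T(\lambda)=\inf_{\text{algorithms}}\ \sup_{\lambda\text{-instances}}\ \max_{i\in[m]}\ \frac{\mathbb E R^i(T)}{\Lambda_i\sqrt T}.$$

Alone, objective $i$ has minimax regret $\widetilde\Theta(d_i\sqrt T)$, and every round gives feedback on every objective. One might therefore expect $\max_id_i$ to suffice. It does not, even when $\lambda=0$ and one arm is best for all objectives.

To state the answer, let
$$\kappa_i(W)=\dim(U_i+W)-\dim W=d_i-\dim(U_i\cap W)$$
be the number of dimensions that $U_i$ adds to a subspace $W$. For $b\in(0,\infty)^m$, define
$$\rho(b)^2=\max_{\pi}\sum_{n=1}^m\frac{\kappa_{\pi(n)}\big(U_{\pi(1)}+\dots+U_{\pi(n-1)}\big)^2}{b_{\pi(n)}^2},\qquad \rho=\rho(1,\dots,1), \tag{3}$$
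where $\pi$ ranges over the permutations of $[m]$. For all sufficiently large $T$, we prove that
$$D_T(\lambda)=\widetilde\Theta(\rho)\ \text{ for fixed }\lambda<1,\qquad\qquad D_T(\lambda)=\widetilde\Theta\Big(\sum_{i=1}^m\frac{d_i}{\Lambda_i}\Big)\ \text{ for }\lambda\ge1 .$$
In the first case the upper and lower bounds differ by a factor $1/(1-\lambda)$ besides logarithms. We remove this factor for orthogonal subspaces of equal dimension. When each objective uses a known subset of the coordinates, a horizon polynomial in $m$ and $d$ is large enough. For $\lambda=0$ we also characterize, up to logarithms, all attainable vectors of worst-case regrets.

## 2 RELATED WORK

We review the results on scalar and vector rewards that are closest to ours. Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_V^2=x^\top Vx$, and $(a)_+=\max(a,0)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(mdT)$.

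### 2.1 STOCHASTIC BANDITS

The minimax regret of linear bandits is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Auer (2002) and Chu et al. (2011) split the data into stages so that fixed-design confidence bounds apply, and our algorithm uses their device. Lattimore (2015) characterized the attainable vectors of worst-case regrets when the entries are indexed by arms. Our entries are indexed by objectives.

Our lower bounds require arm sets whose optimal *value* is hard to estimate. Lee et al. (2023) proved an $\Omega(d/\epsilon^2)$ sample bound for this task in linear contextual bandits. Maiti et al. (2026) showed that $O(d/\epsilon^2)$ samples suffice on the ball at constant confidence, which is polynomially fewer than are needed to find a good arm. The preprint arXiv:2612.11476 also compares value estimation with identification.

We need hardness of order $d^2/\epsilon^2$ in a two-prior form, and prove it as Proposition 1. It serves as a tool, and we make no priority claim for that rate. Its proof combines soft covering (Wyner, 1975; Han & Verdú, 1993), the counting argument of Chow (1961), and the Gaussian-mixture comparison of Kakade & Ng (2004).

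### 2.2 MULTIOBJECTIVE BANDITS

Hüyük & Tekin (2021) studied lexicographic bandits with finitely many arms. Conditions like (1) have since led to bounds with the factor $\Lambda_i$ for linear bandits (Xue et al., 2025a), Lipschitz bandits (Xue et al., 2025b), and joint regret minimization and identification (Xue et al., 2026a).

The closest result is due to Xue et al. (2026b), who study generalized low-rank matrix bandits on a fixed arm set. They estimate a separate subspace of dimension $k$ for each objective and filter with the largest of the resulting widths. Their regret is $\widetilde O(\Lambda_i\sqrt m\,k\sqrt T)$. Our subspaces are known, so our theorems do not apply directly to their model. In our model, however, they settle the status of such a factor $\sqrt m$. For fixed $\lambda<1$ it is necessary for orthogonal subspaces, and $\rho$ measures how much overlap reduces it. For $\lambda\ge1$ it can always be replaced by logarithms.

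## 3 LOWER BOUNDS

We first build a hard problem for one objective, and then make copies of it compete for the agent's rounds.

### 3.1 WARM-UP: HIDING THE OPTIMAL VALUE

Give each of $m$ objectives $k$ private features and a private group of arms, and let only one group contain a profitable arm. If the groups were balls, an agent could find the profitable group by norm estimation, spending about $k/\epsilon^2$ rounds on each. It would pay the full learning cost $k^2/\epsilon^2$ only once. To force the full cost in every group, we need it to be equally hard to decide whether a group is profitable at all.

**Proposition 1** *For every $k\ge1$, there are a finite set $\mathcal X_k$ and two finitely supported distributions $\nu_0,\nu_1$ in the unit ball of $\mathbb R^k$ with the following properties.*

*(a) Every $x\in\mathcal X_k$ has first coordinate $1/\sqrt2$.*

*(b) The value $\max_{x\in\mathcal X_k}\langle v,x\rangle$ is at most $-1/8$ on the support of $\nu_0$, and at least $1/8$ on the support of $\nu_1$.*

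*(c) Let $\epsilon>0$ and $\epsilon\sqrt n\le k/1024$. Suppose that a randomized procedure adaptively makes at most $n$ queries $x\in\mathcal X_k$, each answered by $\epsilon\langle v,x\rangle$ plus independent $N(0,1)$ noise. Then its output distributions under $v\sim\nu_0$ and $v\sim\nu_1$ are within total variation distance $1/4$.*

**Remark:** The arms are the words of a random code. The parameter is a codeword under $\nu_1$, and is far from all codewords under $\nu_0$. However the queries are chosen, the log-likelihood is a quadratic polynomial in the parameter. Hence one code that looks uniform to all quadratic threshold tests defeats all adaptive procedures with this budget. The proof is in Appendix A.

### 3.2 MANY OBJECTIVES

**Theorem 1** *There is a number $T_0$, depending only on $U_1,\dots,U_m$, such that the following hold for $T\ge T_0$. For coordinate subspaces, and for mutually orthogonal subspaces, one may take $T_0=36m^4d^7$.*

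*(a) Let $B\in(0,\infty)^m$. If an algorithm has $\mathbb ER^i(T)\le B_i$ for all $i$ on all $0$-instances, then $\rho(B)\sqrt T\le2^{17}$. Consequently, for $\lambda<1$,*
$$D_T(\lambda)\ge2^{-17}(1-\lambda)\rho .$$

*(b) For $\lambda\ge1$,*
$$D_T(\lambda)\ge\frac{2^{-18}}{\ln^2(emd)}\sum_{i=1}^m\frac{d_i}{\Lambda_i}.$$

*(c) If the subspaces are mutually orthogonal and have dimension $k$, then for $\lambda<1$,*
$$D_T(\lambda)\ge2^{-21}k\sqrt{1+m(1-\lambda)} .$$

**Remark:** Each bound uses a fixed finite arm set and Gaussian noise. Each says that *some* objective incurs the stated multiple of $\Lambda_i\sqrt T$. In (a), the noise is independent across objectives and one arm is optimal for all of them, so the loss comes entirely from competition for exploration. Parts (b) and (c) let several objectives share a noise variable, as the model permits. The proof is in Appendix B.

## 4 ALGORITHM

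We now match Theorem 1. The algorithm takes weights $b_1,\dots,b_m$ with $\min_ib_i=1$, which specify how regret is to be divided among the objectives. The bounds on $D_T(\lambda)$ use $b_i=1$. For $T\ge2$ and $\delta\in(0,1)$, set
$$L=\lfloor\log_2d\rfloor+1,\qquad S=\lceil\log_2T\rceil,\qquad\gamma=1+\sqrt{2\ln(2mdST/\delta)}.$$

The first step replaces the $m$ subspaces by one short chain.

**Proposition 2** *There are subspaces $\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_L=U_1+\dots+U_m$, computable by a greedy procedure, such that*
$$\dim F_\ell<2^\ell\quad\text{and}\quad\kappa_i(F_\ell)\le2^{-\ell}b_i^2\rho(b)^2\qquad\text{for all } i\in[m],\ 0\le\ell\le L.$$

**Remark:** Exploring $F_\ell$ involves about $2^\ell$ directions, but objective $i$ has only about $2^{-\ell}b_i^2\rho(b)^2$ new unknowns there. The regret depends on the product of these numbers, which is the same at every level. The proof is in Appendix C.

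For each $i$, fix an ordered basis of $U_i$ whose first $\dim(U_i\cap F_\ell)$ vectors span $U_i\cap F_\ell$, for every $\ell$. Given a set $\Psi$ of past rounds, let $V=I+\sum_{\tau\in\Psi}x_\tau x_\tau^\top$. Apply Gram–Schmidt to the basis in the inner product $u^\top Vu'$, and call the result $u^i_1,\dots,u^i_{d_i}$. The estimates and widths are
$$\hat\theta^i=\sum_{p=1}^{d_i}u_p^i\sum_{\tau\in\Psi}\langle u^i_p,x_\tau\rangle y^i_\tau,\qquad w^i(x)=\gamma\sum_{p=1}^{d_i}|\langle u_p^i,x\rangle|. \tag{4}$$
The widths now differ between objectives, so we propagate them arm by arm. With an empty maximum equal to zero, define
$$c^i(x)=w^i(x)+\lambda\max_{j<i}c^j(x),\qquad r^i(x)=2c^i(x)-w^i(x),\qquad h(x)=\max_{i\in[m]}\frac{c^i(x)}{\Lambda_ib_i}. \tag{5}$$

Algorithm 1 inserts these quantities into the staged filtering scheme of MTE²LO, with separate data for each stage as in Auer (2002). Ties and free choices are resolved by a fixed rule.

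---

**Algorithm 1** Lexicographic filtering with known subspaces

**Input:** $U_1,\dots,U_m$, $\lambda$, $b$, $T$, $\delta$

Set $\Psi_1=\dots=\Psi_S=\emptyset$. In each round $t$:

1. Set $\mathcal A=\mathcal D_t$ and $s=1$.
2. Compute (4) and (5) with $\Psi=\Psi_s$.
3. If $\max_{x\in\mathcal A}h(x)>2^{-s}$, play a maximizer, add $t$ to $\Psi_s$, and end the round.
4. For $i=1,\dots,m$ in turn, replace $\mathcal A$ by
$$\Big\{x\in\mathcal A:\ \langle\hat\theta^i,x\rangle+r^i(x)\ge\max_{z\in\mathcal A}\big(\langle\hat\theta^i,z\rangle-r^i(z)\big)\Big\}.$$
5. If $s<S$, increase $s$ by one and return to step 2. Otherwise play any arm of $\mathcal A$.

---

The set $\mathcal A$ remains compact and nonempty, so the maxima exist. We do not claim an efficient implementation for infinite arm sets.

**Theorem 2** *Suppose that $\lambda=0$ or $b_1\le\dots\le b_m$, and let*
$$\Gamma=\min\Bigg\{\rho(b),\ \ \sum_{i=1}^m\frac{d_i}{\Lambda_ib_i},\ \ \bigg(\sum_{i=1}^m\frac{d_i^2}{\Lambda_ib_i^2}\bigg)^{1/2}\Bigg\}.$$
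*On every $\lambda$-instance, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R^i(T)\le\Lambda_ib_i\Big(4+16\gamma L\,\Gamma\sqrt{ST\ln(1+T)}\Big)\qquad\text{for all } i\in[m].$$

The proof is in Appendix D. Combining the two theorems gives the characterization.

**Corollary 1** *Let $T\ge T_0$.*

*(a) For $\lambda<1$, we have $2^{-17}(1-\lambda)\rho\le D_T(\lambda)\le\widetilde O(\rho)$.*

*(b) For $\lambda\ge1$, we have $D_T(\lambda)=\widetilde\Theta(\sum_id_i/\Lambda_i)$, uniformly in $\lambda$.*

*(c) For mutually orthogonal subspaces of dimension $k$, we have $D_T(\lambda)=\widetilde\Theta\big(k\sqrt{1+m(1-\lambda)_+}\big)$, uniformly in $\lambda\ge0$.*

*(d) For $\lambda=0$, positive expected regret bounds $B_1,\dots,B_m$ are simultaneously attainable only if $\rho(B)\sqrt T\le2^{17}$. Under this condition, the bounds $\widetilde O(B_i)$ are simultaneously attainable.*

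**Remark:** Table 1 gives examples. In its last row with $m=k^2$, both $d$ and $\sqrt m\max_id_i$ have order $k^2$, while the optimal factor has order $k$. For orthogonal subspaces, the condition in (d) reads $\sum_i(d_i\sqrt T/B_i)^2=O(1)$. Thus only a bounded number of objectives can stay within a given constant factor of their single-objective rates, although none of them conflict.

Table 1: The optimal replacement for $d$, up to logarithms, for large $T$.

| Features used by each objective | $d$ | Fixed $\lambda<1$ | $\lambda\ge1$ |
|---|---|---|---|
| All features | $d$ | $d$ | $d$ |
| $k$ private features | $mk$ | $k\sqrt m$ | $k$ |
| $k$ consecutive features, one objective per window | $m+k-1$ | $\sqrt{kd}$ | $k$ |
| $k$ common features and one private feature | $k+m$ | $k+\sqrt m$ | $k$ |

## 5 CONCLUSION AND FUTURE WORK

For objectives that lie in known subspaces, we have found how far the dimension factor of MTE²LO can be improved, up to logarithms, for every fixed $\lambda$ and large $T$. Below $\lambda=1$, the answer depends on how the subspaces overlap. From $\lambda=1$ on, the allowances $\Lambda_i$ grow quickly enough that only the dimensions matter.

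Two questions remain open. The first is the dependence on $1-\lambda$ for general subspaces as $\lambda$ increases to one. The second is whether $\rho$ remains attainable when the arm sets or the noise laws react to the history, since our confidence bounds use the fact that they do not.

## A PROOF OF PROPOSITION 1

For $k\le2048$, let $\mathcal X_k=\{e_1/\sqrt2\}$, where $e_1$ is the first coordinate vector. Let $\nu_0$ and $\nu_1$ be the point masses at $-\sqrt2e_1/8$ and $\sqrt2e_1/8$. Parts (a) and (b) are immediate. The KL divergence between the laws of $n$ answers is $n\epsilon^2/32\le1/8$, so Pinsker's inequality gives (c).

From now on, $q=k-1\ge2048$. Let $\mu$ be the uniform distribution on $\{\pm1\}^q$. Call a subset of this cube *quadratic* if it equals $\{z:\varphi(z)>0\}$ for a polynomial $\varphi$ of degree at most two.

**Lemma 1** *Let $N=\lceil e^{q/16}\rceil$ and $\alpha=\sqrt{q^3/N}$. There are $z_1,\dots,z_N\in\{\pm1\}^q$ whose empirical distribution $\hat\mu$ satisfies $|\hat\mu(E)-\mu(E)|\le\alpha$ for every quadratic set $E$.*

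**Proof.** There are at most $q^2$ multilinear monomials $\chi$ of degree at most two. We claim that the sums $\sum_{z\in E}\chi(z)$ determine a quadratic set $E=\{\varphi>0\}$. If $E'$ has the same sums, then $|E'|=|E|$ and
$$\sum_{z\in E\setminus E'}\varphi(z)=\sum_{z\in E'\setminus E}\varphi(z)\le0.$$
Hence $E\setminus E'$ is empty, and $E=E'$.

Each sum is an integer in $[-2^q,2^q]$, so there are at most $(2^{q+1}+1)^{q^2}\le e^{q^3}$ quadratic sets. Draw the $z_a$ independently from $\mu$. By Hoeffding's inequality and a union bound, the conclusion fails with probability at most $2e^{q^3}e^{-2N\alpha^2}=2e^{-q^3}<1$. $\square$

**The construction.** Fix such a code, and define
$$\mathcal X_k=\Big\{\tfrac1{\sqrt2}\big(1,\ z_a/\sqrt q\big):a\in[N]\Big\},\qquad v_z=\tfrac1{\sqrt2}\big(-\tfrac34,\ z/\sqrt q\big)\quad(z\in\mathbb R^q).$$
The arms have norm one, and $\|v_z\|\le1$ for $z$ in the cube. The inner product of $v_z$ with the $a$-th arm is
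$$\tfrac12\big(\langle z,z_a\rangle/q-\tfrac34\big). \tag{6}$$
Let $\nu_1$ be the law of $v_z$ for $z\sim\hat\mu$. Let $\nu_0$ be its law for $z\sim\mu$ conditioned on $\max_a\langle z,z_a\rangle\le q/2$. By Hoeffding's inequality, this condition fails with probability at most
$$Ne^{-q/8}\le2e^{-q/16}. \tag{7}$$
Part (a) is clear, and (b) follows from (6).

For (c), the case $n=0$ is trivial. By conditioning on the procedure's randomness and adding dummy queries, we may assume that it is deterministic and makes exactly $n\ge1$ queries. Let $H\in\mathbb R^n$ be the vector of answers, and let $P_z$ be its law under $v_z$. Write $\bar P=\mathbb E_{z\sim\mu}P_z$ and $f_H(z)=(dP_z/d\bar P)(H)$.

**Lemma 2** *If $Z\sim\mu$ and $H\sim P_Z$, then $\mathbb E\ln f_H(Z)\le\epsilon\sqrt n/2$.*

**Proof.** The left side equals $\mathbb E\,\mathrm{KL}(P_Z\|\bar P)$, which is at most $\mathbb E\,\mathrm{KL}(P_Z\|P')$ for every distribution $P'$. Take $P'=\mathbb E_{z'\sim N(0,s^2I)}P_{z'}$, and fix $z$ in the cube.

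Compare two laws of a pair $(z',H)$. In the first, $z'\sim N(z,s^2I)$ and $H\sim P_z$ are independent. In the second, $z'\sim N(0,s^2I)$ and $H\sim P_{z'}$. Their $H$-marginals are $P_z$ and $P'$. Data processing and the chain rule give
$$\mathrm{KL}(P_z\|P')\le\frac q{2s^2}+\mathbb E_{z'\sim N(z,s^2I)}\mathrm{KL}(P_z\|P_{z'}).$$
Let $a_t$ be the index of the $t$-th query. By (6) and the chain rule,
$$\mathrm{KL}(P_z\|P_{z'})=\frac{\epsilon^2}{8q^2}\,\mathbb E_{P_z}\sum_{t=1}^n\langle z-z',z_{a_t}\rangle^2 .$$
The law of $a_t$ under $P_z$ does not depend on $z'$. Averaging over $z'$ therefore gives $n\epsilon^2s^2/(8q)$. With $s^2=2q/(\epsilon\sqrt n)$, both terms equal $\epsilon\sqrt n/4$. $\square$

**Completing the proof.** For fixed $H$ the queries are fixed, so $\ln f_H(z)$ is a polynomial of degree at most two in $z$. Thus $\{z:f_H(z)>u\}$ is quadratic for every $u>0$. Put $K=e^{q/64}$ and integrate Lemma 1 over $u\in(0,K)$. Since $\mathbb E_\mu f_H=1$,
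$$\mathbb E_{\hat\mu}f_H\ \ge\ \mathbb E_\mu\min(f_H,K)-K\alpha\ \ge\ 1-\mathbb E_\mu\big[f_H\,\mathbb I(f_H>K)\big]-K\alpha .$$
The left side is the density of $\hat P=\mathbb E_{z\sim\hat\mu}P_z$ with respect to $\bar P$. With $(Z,H)$ as in Lemma 2, it follows that
$$\mathrm{TV}(\hat P,\bar P)=\mathbb E_{\bar P}\big(1-\mathbb E_{\hat\mu}f_H\big)_+\le K\alpha+\Pr\big(f_H(Z)>K\big).$$

The negative part of $\ln f_H(Z)$ has expectation $\mathbb E_{\bar P}\mathbb E_\mu[f_H\,(-\ln f_H)_+]\le1/e$. Markov's inequality, Lemma 2 and $\epsilon\sqrt n\le q/512$ now give
$$\Pr\big(f_H(Z)>K\big)\le\frac{q/1024+1}{q/64}\le\frac3{32}.$$
Under $\nu_1$, the law of $H$ is $\hat P$. Under $\nu_0$, it is within $2e^{-q/16}$ of $\bar P$ by (7). For $q\ge2048$, the distance between the two laws is therefore at most
$$2e^{-q/16}+q^{3/2}e^{-q/64}+\tfrac3{32}<\tfrac14 .\qquad\square$$

## B PROOF OF THEOREM 1

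All three parts follow from one construction. A *team system with margin $\zeta>0$* consists of:

- disjoint nonempty sets $J_1,\dots,J_G\subseteq[m]$, called teams, with sizes $n_g=|J_g|$ and dimensions $k_g\in[d]$;
- for each team, a matrix $M_g\in\mathbb R^{d\times k_g}$ with $\|M_g\|\le1$;
- for each $j\in J_g$, a matrix $Q_j\in\mathbb R^{d\times k_g}$ with columns in $U_j$ and $\|Q_j\|\le1$.

These matrices must satisfy
$$Q_j^\top M_g=\zeta I\quad\text{and}\quad Q_j^\top M_{g'}=0\qquad\text{for } j\in J_g,\ g'\ne g. \tag{8}$$

**Lemma 3** *Fix a team system, $\lambda\in[0,1]$, and $T\ge(md/\zeta)^2$. Suppose that an algorithm has $\mathbb ER^i(T)\le B_i$ on all $\lambda$-instances, where $B_i>0$. Let $\beta_g=\max_{j\in J_g}B_j$ and $a_g=\Lambda_{\max(1,n_g-1)}$. Then*
$$T\sum_{g=1}^G\Big(\frac{a_gk_g}{\beta_g}\Big)^2\le2^{34}.$$

**Proof.** Define
$$\epsilon_g=\frac{64\beta_g}{a_gT},\qquad T_g=\Big(\frac{k_g}{1024\,\epsilon_g}\Big)^2=2^{-32}\Big(\frac{a_gk_gT}{\beta_g}\Big)^2.$$
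It suffices to prove $\sum_gT_g\le3T$. A team with $\epsilon_gn_g>\zeta$ has $T_g\le(k_gn_g/\zeta)^2$. Together, such teams contribute at most $(md/\zeta)^2\le T$. We discard them and show that the remaining teams contribute at most $2T$.

*Step 1: the instances.* The arm set consists of $0$ and the groups $M_g\mathcal X_{k_g}$. By (8), the groups are disjoint and do not contain $0$. Objectives outside the teams have parameter zero.

Put $o_p=(\Lambda_p-1)/8$. Given $v_g$ in the unit ball of $\mathbb R^{k_g}$, let the $p$-th smallest member $j$ of $J_g$ have parameter
$$\theta^j=\frac{\epsilon_g}\zeta\,Q_j\big(v_g-(-1)^p\sqrt2\,o_pe_1\big)\in U_j .$$
Its norm is at most $\epsilon_g\Lambda_p/\zeta\le\epsilon_gn_g/\zeta\le1$. By (8) and Proposition 1(a), its expected reward is zero outside group $g$, and
$$\langle\theta^j,M_gx\rangle=\epsilon_g\big(\langle v_g,x\rangle-(-1)^po_p\big),\qquad x\in\mathcal X_{k_g}. \tag{9}$$
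The noises are standard Gaussian. Within a round, members of a team share one noise variable. All other noises are independent.

Under the prior $\mathbb P_0$, the $v_g$ are independent, each drawn from the distribution $\nu_0$ of its dimension. The prior $\mathbb P_g$ differs only in that $v_g\sim\nu_1$.

*Step 2: these are $\lambda$-instances.* Under $\mathbb P_0$, let $x^*=0$. Under $\mathbb P_g$, let $x^*=M_gx'$, where $x'$ maximizes $\langle v_g,\cdot\rangle$ over $\mathcal X_{k_g}$.

Fix any of these instances, an arm $x$, and any team $g$. Let $\Delta_1,\dots,\Delta_{n_g}$ be the gaps of $x$ relative to $x^*$ for the members of this team. By (9) and Proposition 1(b), there are three cases.

1. Both or neither of $x,x^*$ lie in group $g$. Then all $\Delta_p$ are equal and nonnegative.
2. Only $x$ lies in group $g$. Then $\Delta_1\ge\epsilon_g/8$ and $\Delta_p=\Delta_1+(-1)^po_p\epsilon_g$.
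3. Only $x^*$ lies in group $g$. Then $\Delta_1\ge\epsilon_g/8$ and $\Delta_p=\Delta_1-(-1)^po_p\epsilon_g$.

Suppose that $\Delta_p<0$. Then we are in case 2 or 3, and $p\ge2$ because $o_1=0$. The signs of the offsets alternate, so
$$\Delta_{p-1}=\Delta_1+o_{p-1}\epsilon_g\ge\Lambda_{p-1}\epsilon_g/8>0,\qquad-\Delta_p\le o_p\epsilon_g=\lambda\Lambda_{p-1}\epsilon_g/8\le\lambda\Delta_{p-1}.$$
Thus every negative gap is preceded by a positive one, and $x^*$ is lexicographically optimal. The display proves (1) for negative gaps. For nonnegative gaps, (1) holds because the gap of objective $1$ is nonnegative.

*Step 3: consequences of low regret.* Let $N_g$ count the plays in group $g$. Under $\mathbb P_g$, consider the last member of $J_g$ in an odd position. By cases 1 and 3, its gap is nonnegative inside the group and at least $a_g\epsilon_g/8=8\beta_g/T$ outside it.

Under $\mathbb P_0$, consider the last member in an even position, or the only member if $n_g=1$. Its gap is zero outside the group and, by case 2, at least $8\beta_g/T$ inside it. Both members have expected regret at most $\beta_g$, so
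$$\mathbb E_g[T-N_g]\le T/8,\qquad\mathbb E_0N_g\le T/8. \tag{10}$$

*Step 4: every group must be explored.* Let $n=\lfloor\min(T_g,T/2)\rfloor$. By (10) and Markov's inequality, $\mathbb P_g(N_g>n)\ge3/4$.

A procedure with $n$ queries to $v_g$ can decide whether $N_g>n$. It draws the other teams' parameters itself and simulates the algorithm. When the algorithm plays $M_gx$, the procedure queries $x$ and adds the known offsets in (9) to obtain the rewards of team $g$. All other rewards can be generated without $v_g$. The procedure stops when the horizon ends or when group $g$ is selected for the $(n+1)$-th time.

Since $\epsilon_g\sqrt n\le k_g/1024$, Proposition 1(c) gives $\mathbb P_0(N_g>n)\ge1/2$. Therefore
$$\mathbb E_0N_g\ge\frac{n+1}2\ge\frac12\min(T_g,T/2).$$
By (10), the minimum must be $T_g$. Summing over the teams and using $\sum_gN_g\le T$ gives $\sum_gT_g\le2T$. $\square$

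In the rest of the proof, fix any $D>D_T(\lambda)$. Some algorithm then has $\mathbb ER^i(T)\le\Lambda_iD\sqrt T$ on all $\lambda$-instances.

**Proof of (a).** Take a permutation $\pi$ attaining $\rho(B)$, and put $W_n=U_{\pi(1)}+\dots+U_{\pi(n)}$. Each $j=\pi(n)$ with $\kappa_j(W_{n-1})>0$ forms a team by itself, of dimension $\kappa_j(W_{n-1})$. Let the columns of $Q_j$ be an orthonormal basis of the orthogonal complement of $U_j\cap W_{n-1}$ within $U_j$.

This complement meets $W_{n-1}$ only in zero, so the concatenation $Q$ of the $Q_j$ has full column rank. Let $\zeta$ be its least singular value, and let the $M_g$ be the corresponding column blocks of $\zeta Q(Q^\top Q)^{-1}$. This is a team system. For coordinate or mutually orthogonal subspaces, $\zeta=1$.

Lemma 3 with $\lambda=0$ gives $T\rho(B)^2\le2^{34}$ whenever $T\ge(md/\zeta)^2$. There are finitely many permutations, so one threshold works for all $B$. For $\lambda<1$ we have $\Lambda_i\le1/(1-\lambda)$. Taking $B_i=D\sqrt T/(1-\lambda)$ gives $(1-\lambda)\rho\le2^{17}D$. $\square$

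**Proof of (b).** Fix $i$, and suppose that $n\ge1$ objectives in $[i]$ have dimension at least $k$. We make them a single team. For each member $j$, choose $E_j\in\mathbb R^{d\times k}$ with orthonormal columns in $U_j$.

Let $\Xi$ be a standard Gaussian $d\times k$ matrix, so that each $E_j^\top\Xi$ is a standard Gaussian $k\times k$ matrix. The distance from one of its columns to the span of the others has the law of $|N(0,1)|$. With probability at least $3/4$, all these distances, over all members, exceed $1/(4mk)$. A unit vector has a coordinate of magnitude at least $k^{-1/2}$, so on this event every $E_j^\top\Xi$ has least singular value at least $1/(4mk^{3/2})$.

Markov's inequality for the squared Frobenius norm gives $\|\Xi\|\le\sqrt{2dk}$ with probability at least $1/2$. Fix $\Xi$ with both properties, and set
$$M_1=\Xi/\|\Xi\|,\qquad\zeta=\frac1{6md^{5/2}},\qquad Q_j=\zeta E_j(M_1^\top E_j)^{-1}.$$
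This is a team system, and $(md/\zeta)^2=36m^4d^7$.

Every $1$-instance is a $\lambda$-instance, so we may apply Lemma 3 with trade-off parameter $1$. There $a_1=\max(1,n-1)\ge n/2$, and $\beta_1\le\Lambda_iD\sqrt T$. Hence
$$nk\le2^{18}\Lambda_iD .$$
In other words, the $n$-th largest of $d_1,\dots,d_i$ is at most $2^{18}\Lambda_iD/n$. Summing over $n$, the total $\Sigma_i=d_1+\dots+d_i$ is at most $2^{18}\Lambda_iD\ln(em)$. Therefore
$$\sum_{i=1}^m\frac{d_i}{\Lambda_i}\le2^{18}D\ln(em)\sum_{i=1}^m\frac{d_i}{\Sigma_i}\le2^{18}D\ln(em)\ln(emd).$$
The last step uses $d_i/\Sigma_i\le\ln(\Sigma_i/\Sigma_{i-1})$ for $i\ge2$. $\square$

**Proof of (c).** Let $n=\min(m,\lceil1/(1-\lambda)\rceil)$, and form $G=\lfloor m/n\rfloor$ teams of size $n$ and dimension $k$. Let the columns of $Q_j$ be an orthonormal basis of $U_j$, and let $M_g=n^{-1/2}\sum_{j\in J_g}Q_j$. This is a team system with $\zeta=n^{-1/2}$, so Lemma 3 applies when $T\ge m^3d^2$.

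Either $n=m$ or $\lambda^n\le1/e$, and in both cases $\Lambda_n\ge\Lambda_m/2$. Thus $a_g\ge\Lambda_n/2\ge\Lambda_m/4$, while $\beta_g\le\Lambda_mD\sqrt T$. Lemma 3 gives $D\ge2^{-19}k\sqrt G$.

Finally, $G\ge1$ and $G\ge m/(2n)\ge m(1-\lambda)/4$. Hence $5G\ge1+m(1-\lambda)$, which proves the claim. $\square$

## C PROOF OF PROPOSITION 2

Start from $W_0=\{0\}$. While $W_{n-1}\ne U_1+\dots+U_m$, choose $i_n$ to maximize $\kappa_i(W_{n-1})/b_i^2$. Call the maximum $\phi_n$, and set $W_n=W_{n-1}+U_{i_n}$.

The chosen indices are distinct, so they begin a permutation of $[m]$. The numbers $\phi_n$ are nonincreasing, because $\kappa_i(W)$ cannot increase as $W$ grows. By (3),
$$\phi_n\dim W_n\le\sum_{p\le n}\phi_p\,\kappa_{i_p}(W_{p-1})=\sum_{p\le n}\frac{\kappa_{i_p}(W_{p-1})^2}{b_{i_p}^2}\le\rho(b)^2 .$$

Let $F_\ell$ be the last $W_n$ of dimension less than $2^\ell$. Then $F_0=\{0\}$, and $F_L=U_1+\dots+U_m$ because $2^L>d$. If $F_\ell$ is the final subspace, then $\kappa_i(F_\ell)=0$. Otherwise $F_\ell=W_n$ with $\dim W_{n+1}\ge2^\ell$, and
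$$\kappa_i(F_\ell)\le b_i^2\phi_{n+1}\le2^{-\ell}b_i^2\rho(b)^2.\qquad\square$$

## D PROOF OF THEOREM 2

We use three lemmas, concerning the confidence bounds, the filter, and the cost of exploration.

**Lemma 4** *With probability at least $1-\delta$, for every round $t$ and stage $s$, the quantities (4) computed from $\Psi_s$ at the start of round $t$ satisfy*
$$|\langle\hat\theta^i-\theta^i,x\rangle|\le w^i(x)\qquad\text{for all } i\in[m],\ x\in\mathbb R^d.$$

**Proof.** Fix $t$ and $s$. We first recall the independence argument of Auer (2002). The noise vector of round $\tau$ can be generated from $\tau$, $x_\tau$ and a fresh uniform seed. Draw two independent sequences of seeds, $\omega$ and $\omega'$. Use $\omega'_\tau$ if round $\tau$ joins $\Psi_s$, and $\omega_\tau$ otherwise. This choice is made before the seed is read, so the law of the interaction is unchanged.

Whether a round joins one of $\Psi_1,\dots,\Psi_s$, which one it joins, and which arm it then plays are determined by three things: its arm set, the earlier arms in $\Psi_1,\dots,\Psi_s$, and the earlier rewards in $\Psi_1,\dots,\Psi_{s-1}$. By induction on the rounds, all of these are functions of $\omega$. Conditionally on $\omega$, the set $\Psi_s$ and its arms are therefore fixed, and its noise vectors are independent.

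Let $\xi^i=\sum_{\tau\in\Psi_s}\eta^i_\tau x_\tau$. We have $\sum_{\tau\in\Psi_s}\langle u_p^i,x_\tau\rangle^2\le\|u_p^i\|_V^2=1$, so $\langle u_p^i,\xi^i\rangle$ is conditionally $1$-sub-Gaussian. A union bound over $t,s,i,p$ shows that, with probability at least $1-\delta$, all these variables have magnitude at most $\gamma-1$. Also, $|\langle u^i_p,\theta^i\rangle|\le\|u_p^i\|\le1$.

By (2), $\sum_pu_p^i(u_p^i)^\top V\theta^i=\theta^i$. Substituting $\sum_{\tau\in\Psi_s}x_\tau y_\tau^i=(V-I)\theta^i+\xi^i$ into (4) gives
$$\hat\theta^i-\theta^i=\sum_pu_p^i\,\langle u_p^i,\xi^i-\theta^i\rangle .$$
Each coefficient has magnitude at most $\gamma$, which proves the lemma. $\square$

**Lemma 5** *On the event of Lemma 4, suppose that $x_t^*\in\mathcal A$ before step 4. Then $x_t^*$ survives step 4, and every surviving arm $x$ satisfies*
$$\Delta_t^i(x)\le2c^i(x)+2c^i(x_t^*)\qquad\text{for all } i\in[m].$$

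**Proof.** We use induction over the $m$ filters. Let $z$ be an arm present before filter $i$. For $i\ge2$, condition (1) and the induction hypothesis give
$$-\Delta_t^i(z)\le2\lambda\max_{j<i}c^j(z)+2\lambda\max_{j<i}c^j(x_t^*).$$
For $i=1$ the same inequality holds because $\Delta^1_t(z)\ge0$. Adding the confidence widths yields
$$\langle\hat\theta^i,z-x_t^*\rangle\le r^i(z)+r^i(x_t^*).$$
Hence $x_t^*$ survives filter $i$.

Every survivor $x$ satisfies $\langle\hat\theta^i,x_t^*-x\rangle\le r^i(x)+r^i(x_t^*)$. Adding the widths again and using $r^i+w^i=2c^i$ completes the induction. $\square$

**Lemma 6** *Fix a stage $s$. For $t\in\Psi_s$, let $h_t$ be the value of $h(x_t)$ when $x_t$ is chosen. At the end of play,*
$$\sum_{t\in\Psi_s}h_t\le2\gamma L\,\Gamma\sqrt{|\Psi_s|\ln(1+T)}.$$

**Proof.** We first bound $h$ in terms of the widths. Fix an arm, and let $H_i=\max_{j\le i}c^j/(\Lambda_jb_j)$, with $H_0=0$. Since $\Lambda_i=1+\lambda\Lambda_{i-1}$, and either $\lambda=0$ or $b$ is nondecreasing, (5) gives
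$$\frac{c^i}{\Lambda_ib_i}\le\frac1{\Lambda_i}\cdot\frac{w^i}{b_i}+\Big(1-\frac1{\Lambda_i}\Big)H_{i-1}.$$
The right side is a convex combination. Therefore $H_i\le\max(H_{i-1},w^i/b_i)$, and $H_i^p\le H_{i-1}^p+(w^i/b_i)^p/\Lambda_i$ for $p\in\{1,2\}$. Since $h=H_m$,
$$h\le\max_i\frac{w^i}{b_i},\qquad h\le\sum_i\frac{w^i}{\Lambda_ib_i},\qquad h^2\le\sum_i\frac{(w^i)^2}{\Lambda_ib_i^2}. \tag{11}$$

For a subspace $F$, define $\sigma_F(x)=\max\{\langle u,x\rangle:u\in F,\ \|u\|_V\le1\}$. Any $n\ge1$ vectors $u_1,\dots,u_n\in F$ that are $V$-orthonormal satisfy
$$\sum_{p=1}^n|\langle u_p,x\rangle|\le\sqrt n\,\sigma_F(x), \tag{12}$$
because every signed sum of them has $V$-norm $\sqrt n$.

We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) in the following form. For at most $T$ vectors $z_t$ in the unit ball of $\mathbb R^n$, with $A_t=I+\sum_{\tau<t}z_\tau z_\tau^\top$, one has $\sum_tz_t^\top A_t^{-1}z_t\le2n\ln(1+T)$.

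If the columns of $E$ form a Euclidean orthonormal basis of $F$, then $\sigma_F(x)^2=x^\top E(E^\top VE)^{-1}E^\top x$. Applying the lemma to the vectors $E^\top x_t$ gives
$$\sum_{t\in\Psi_s}\sigma_F(x_t)^2\le2\dim F\cdot\ln(1+T), \tag{13}$$
where each term uses the stage-$s$ matrix $V$ of its own round.

By (12), $w^i\le\gamma\sqrt{d_i}\,\sigma_{U_i}$. Thus (13) gives $\sum_{t\in\Psi_s}w^i(x_t)^2\le2\gamma^2d_i^2\ln(1+T)$. Together with Cauchy–Schwarz and the last two inequalities of (11), this proves the lemma for the second and third terms in $\Gamma$.

For the first term, split $u_1^i,\dots,u_{d_i}^i$ into $L$ blocks, where block $\ell$ has the indices
$$\dim(U_i\cap F_{\ell-1})<p\le\dim(U_i\cap F_\ell).$$
Gram–Schmidt preserves initial spans, so block $\ell$ lies in $F_\ell$. By Proposition 2, its size is at most $\kappa_i(F_{\ell-1})\le2^{1-\ell}b_i^2\rho(b)^2$. Applying (12) to each block gives
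$$\frac{w^i(x)}{b_i}\le\gamma\rho(b)\sum_{\ell=1}^L2^{(1-\ell)/2}\sigma_{F_\ell}(x).$$
The right side does not depend on $i$, so it bounds $h(x)$ by (11). Finally, (13) and Cauchy–Schwarz give
$$\sum_{t\in\Psi_s}\sigma_{F_\ell}(x_t)\le2^{(1+\ell)/2}\sqrt{|\Psi_s|\ln(1+T)}.$$
Summing over $\ell$ proves the remaining bound. $\square$

**Completing the proof.** Work on the event of Lemma 4. By Lemma 5, $x_t^*$ is never removed.

If $t\in\Psi_s$ with $s\ge2$, then both $x_t$ and $x_t^*$ had $h\le2^{-(s-1)}$ at stage $s-1$. Lemma 5 gives
$$\Delta^i_t(x_t)\le8\Lambda_ib_i2^{-s}\le8\Lambda_ib_ih_t .$$
This also holds for $s=1$, since gaps are at most $2$ and $\Lambda_ib_i\ge1$. A round that joins no $\Psi_s$ has gap at most $4\Lambda_ib_i2^{-S}\le4\Lambda_ib_i/T$. Therefore
$$R^i(T)\le\Lambda_ib_i\Big(4+8\sum_{s=1}^S\sum_{t\in\Psi_s}h_t\Big).$$
The theorem follows from Lemma 6 and $\sum_s\sqrt{|\Psi_s|}\le\sqrt{ST}$. $\square$

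## E PROOF OF COROLLARY 1

Take $\delta=1/T$ in Theorem 2. The failure event adds at most $2$ to the expected regret. The assumptions on $b$ give $\Gamma\ge1$, so
$$\mathbb ER^i(T)\le\widetilde O(\Lambda_ib_i\Gamma\sqrt T).$$
With $b_i=1$, the first two terms of $\Gamma$ and Theorem 1(a, b) prove (a) and (b).

For (c) with $\lambda\ge1$, we have $\Lambda_i\ge i$. Hence $k\le\sum_ik/\Lambda_i\le k\ln(em)$, and (b) applies. For $\lambda<1$, the identity $1=(1-\lambda)\Lambda_i+\lambda^i$ and the bound $\lambda^i\le\Lambda_i/i$ give $1/\Lambda_i\le1-\lambda+1/i$. The third term of $\Gamma$ is then at most $k\sqrt{m(1-\lambda)+\ln(em)}$, which matches Theorem 1(c).

In (d), necessity is Theorem 1(a). For sufficiency, take $b_i=B_i/\min_jB_j$. Then $b_i\rho(b)\sqrt T=B_i\rho(B)\sqrt T\le2^{17}B_i$, so the expected regret of objective $i$ is $\widetilde O(B_i)$. $\square$
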